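# A Short Proof of the Existence of Weak Pareto Minimizers in Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao and Mordukhovich proved that a set-valued mapping $F$ between Asplund spaces has a weak Pareto minimizer with respect to a proper, closed, convex, and solid cone $\Theta$ if it is epiclosed, is quasibounded from below, and satisfies a limiting monotonicity condition and the subdifferential Palais-Smale condition. We give a short proof that does not need limiting monotonicity. Minimizing the distance to a value outside $F(X)+\Theta$ shows that this set is closed, and any of its boundary points then yields a weak minimizer. The only results quoted in the proof are the scalar Ekeland principle and the scalar fuzzy sum rule. The same argument gives the fuzzy Fermat rules of those authors under their assumptions.

2020 Mathematics Subject Classification. 90C29, 90C46, 49J53.

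Key words. Set-valued optimization, weak Pareto minimizers, Palais-Smale condition, regular normals, Fermat rules, Asplund spaces.

## 1. Introduction

This paper concerns the existence of solutions to the problem

$$\text{(P)}\qquad \text{minimize}\quad F(x)\quad\text{subject to}\quad x\in X.$$

Throughout, $X$ and $Z$ are Asplund spaces, $F\colon X\rightrightarrows Z$ has nonempty graph, and $\Theta\subset Z$ is a closed and convex cone with $\Theta\setminus(-\Theta)\ne\emptyset$. We write $z_1\le_\Theta z_2$ if $z_2-z_1\in\Theta$. The cone need not be pointed. If it is *solid*, i.e., $\operatorname{int}\Theta\neq\emptyset$, then the requirement $\Theta\setminus(-\Theta)\ne\emptyset$ just says that $\Theta\ne Z$.

Bao and Mordukhovich [3, Theorem 5.1], refining their results in [1, 2], showed that (P) has a weak Pareto minimizer when $\Theta$ is solid and $F$ is epiclosed, is quasibounded from below, and satisfies the limiting monotonicity and subdifferential Palais-Smale conditions. Their proof applies a set-valued Ekeland principle inductively to build a sequence with decreasing values, each term of which minimizes a perturbation of $F$. A fuzzy Fermat rule, derived from the extremal principle, is applied to these perturbations, and a fuzzy intersection rule in $X\times Z\times Z$ brings the information back to $F$. Limiting monotonicity supplies the optimal value at the limit point.

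The proof given here constructs no decreasing sequence and no perturbed mapping. It rests on the following observation: *if $F$ is epiclosed, is quasibounded from below, and satisfies the subdifferential Palais-Smale condition, then $F(X)+\Theta$ is closed.* Indeed, near a boundary point of this set there are values $w$ that the set omits. Approximate minimization of $\|z-w\|$ over the epigraph produces a Palais-Smale sequence, because the norm has slope one away from the origin. At a limit of this sequence the boundary point is attained. The set-valued Ekeland principle, the intersection rule, and the limiting monotonicity assumption thus all drop out.

Minimizing the distance to an omitted value is a known device. It is standard in the theory of openness and metric regularity [9, 12], and it was used in [10, 11] to study Pareto values and solutions of single-valued problems in finite dimensions. Our contribution is to show that it proves the set-valued theorem in its full generality. Remarks 4.2 and 5.2 give further comparisons.

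Section 2 states the two scalar results that we quote, and Section 3 fixes the terminology. Section 4 contains the only lemma, from which the existence theorem is deduced in Section 5. Section 6, which is not needed for existence, derives Fermat rules for exact and approximate minimizers from the same lemma.

## 2. Tools of scalar variational analysis

A Banach space is *Asplund* if each of its separable subspaces has a separable dual. The product $X\times Z$ is again Asplund. We give it the sum norm, so that its dual carries the maximum norm.

**Definition 2.1 (Regular normals).** For a subset $S$ of a Banach space $Y$ and a point $y\in S$, put

$$\widehat N(y;S):=\big\{y^*\in Y^*\ \big|\ \langle y^*,u-y\rangle\le o(\|u-y\|)\ \text{ as } u\to y,\ u\in S\big\}.$$

**Theorem 2.2 (Ekeland principle [6]).** *Let $(S,d)$ be a complete metric space, let $\varphi\colon S\to\mathbb R$ be continuous and bounded from below, and let $s_0\in S$. Then there is $s_1\in S$ that minimizes $\varphi+d(\cdot,s_1)$ over $S$ and satisfies $\varphi(s_1)+d(s_1,s_0)\le\varphi(s_0)$.*

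The next statement is Fabian's sum rule [7] for a convex function and the indicator function of a closed set; see also [12, Theorem 2.33].

**Theorem 2.3 (Fuzzy sum rule).** *Let $Y$ be Asplund, and let a convex Lipschitz function $g\colon Y\to\mathbb R$ attain its minimum over a closed set $S\subset Y$ at $\bar y$. Then for every $\eta>0$ there are points $y\in S$ and $y'\in Y$ within distance $\eta$ of $\bar y$, a normal $y^*\in\widehat N(y;S)$, and a subgradient $u^*$ of $g$ at $y'$ such that $\|y^*+u^*\|\le\eta$.*

## 3. Basic notions of set-valued optimization

The definitions below are those of [3]. We denote the *epigraph* of $F$ and its projection onto $Z$ by

$$E:=\{(x,z)\mid z\in F(x)+\Theta\}\qquad\text{and}\qquad A:=F(X)+\Theta.$$

The *regular subdifferential* of $F$ at $(x,z)\in E$ is

$$\widehat\partial F(x,z):=\big\{x^*\in X^*\ \big|\ (x^*,-z^*)\in\widehat N((x,z);E)\ \text{ for some } z^* \text{ with } \|z^*\|=1\big\}.$$

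**Definition 3.1 (Minimizers).** A pair $(\bar x,\bar z)$ with $\bar z\in F(\bar x)$ is

(i) a *minimizer* of $F$ if $F(X)\cap(\bar z-\Theta)=\{\bar z\}$, and a *local minimizer* if this holds with $X$ replaced by a neighborhood of $\bar x$;

(ii) a *weak minimizer* of $F$ if $\Theta$ is solid and $F(X)\cap(\bar z-\operatorname{int}\Theta)=\emptyset$.

**Definition 3.2 (Properties of mappings).**

(i) $F$ is *epiclosed* if $E$ is closed.

(ii) A subset of $Z$ is *quasibounded from below* if it lies in $M+\Theta$ for some bounded set $M$. The mapping $F$ has this property if $F(X)$ does.

(iii) We call $\{x_k\}$ a *Palais-Smale sequence* if there are $v_k\in F(x_k)$ and $x_k^*\in\widehat\partial F(x_k,v_k)$ such that $\|x_k^*\|\to0$ and $\{v_k\}$ is quasibounded from below. The *subdifferential Palais-Smale condition* requires every such sequence to have a convergent subsequence.

The requirement on $\{v_k\}$ is automatic when $F$ is quasibounded from below.

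We need two elementary facts. First,

$$\text{for each }(x,z)\in E\ \text{ there is } v\in F(x)\ \text{ with }\ \widehat\partial F(x,z)\subset\widehat\partial F(x,v).\tag{1}$$

Indeed, take $v\in F(x)$ with $v\le_\Theta z$. Then $E-(x,v)\subset E-(x,z)$, and the smaller set has the larger regular normal cone at the origin.

Second, if $F$ is quasibounded from below, $z\in Z$, and $\mathbf e\in\Theta\setminus(-\Theta)$, then

$$z-t\mathbf e\notin A\quad\text{for all large } t.\tag{2}$$

Otherwise $z-t_k\mathbf e-m_k\in\Theta$ with $t_k\to\infty$ and $\{m_k\}$ bounded. Dividing by $t_k$ and passing to the limit would give $-\mathbf e\in\Theta$.

## 4. A Fermat rule for omitted values

The following lemma does not involve the order.

**Lemma 4.1 (Normals near an omitted value).** *Let $S\subset X\times Z$ be closed, and let $w\in Z$ satisfy $S\cap(X\times\{w\})=\emptyset$. Take $(x_0,z_0)\in S$, $\varepsilon>\|z_0-w\|$, and $\lambda>0$. Then there are $(x,z)\in S$ and $(x^*,-z^*)\in\widehat N((x,z);S)$ such that*

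$$\|x-x_0\|<\lambda,\qquad\|z-w\|<\varepsilon,\qquad\|x^*\|<\varepsilon/\lambda,\qquad\|z^*\|=1.$$

*Proof.* Choose $a$ with $\|z_0-w\|<a\lambda<\varepsilon$, and then $\delta\in(0,1/2)$ with $(a+\delta)/(1-2\delta)<\varepsilon/\lambda$. Apply Theorem 2.2 to the function $\|z-w\|$ on $S$ with the metric $a\|x-x'\|+\delta\|z-z'\|$. We get a point $(x_1,z_1)\in S$ that minimizes

$$g(x,z):=\|z-w\|+a\|x-x_1\|+\delta\|z-z_1\|$$

over $S$ and satisfies $\|z_1-w\|+a\|x_1-x_0\|\le\|z_0-w\|$. Since $z_1\ne w$, this point lies in the open set

$$O:=\{(x,z)\mid\|x-x_0\|<\lambda,\ \ 0<\|z-w\|<\varepsilon\}.$$

Every subgradient $(p,q)$ of $g$ at a point $(x',z')\in O$ satisfies $\|p\|\le a$, since $g$ is $a$-Lipschitz in $x$. It also satisfies $\|q\|\ge1-\delta$, since

$$\langle q,z'-w\rangle\ge g(x',z')-g(x',w)\ge(1-\delta)\|z'-w\|.$$

Hence Theorem 2.3, with $\eta\le\delta$ so small that both of its points lie in $O$, gives $(x,z)\in S\cap O$ and $(x^*,-z^*)\in\widehat N((x,z);S)$ with $\|x^*\|\le a+\delta$ and $\|z^*\|\ge1-2\delta$. Divide this normal by $\|z^*\|$. ■

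**Remark 4.2 (Origin of the lemma and role of the quoted results).**

(1) Lemma 4.1 is a contrapositive form of the known coderivative criterion for linear openness, and its proof follows the usual pattern; see Ioffe [9] and Mordukhovich [12, Section 4.1]. We claim no novelty for it.

(2) Theorems 2.2 and 2.3 stand in for the classical theorems of Weierstrass and Fermat. In Euclidean spaces neither is needed. There, for small $\delta>0$, one minimizes $\|z-w\|+a(\|x-x_0\|^2+\delta^2)^{1/2}$ over $S$ and takes the negative gradient at the minimum point as the normal.

## 5. Existence of Pareto-type minimizers

The next result contains [3, Theorem 5.1], without its limiting monotonicity assumption.

**Theorem 5.1 (Existence of weak minimizers).** *Let $F$ be epiclosed and quasibounded from below, and let it satisfy the subdifferential Palais-Smale condition. Then $A=F(X)+\Theta$ is closed. If $\Theta$ is solid, then $F$ has a weak minimizer.*

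*Proof.* Let $w$ be a boundary point of $A$. For each $k\in\mathbb N$, the open ball of radius $1/(2k)$ about $w$ contains a point of $A$ and a point $w_k\notin A$. Lemma 4.1, applied to $E$ and $w_k$ with $\varepsilon=1/k$ and $\lambda=1$, therefore gives

$$(x_k,z_k)\in E\quad\text{and}\quad x_k^*\in\widehat\partial F(x_k,z_k)\quad\text{with}\quad z_k\to w,\quad\|x_k^*\|\to0.$$

By (1), $\{x_k\}$ is a Palais-Smale sequence, so a subsequence converges to some $\bar x$. Since $E$ is closed, $(\bar x,w)\in E$. Thus $A$ contains its boundary and is closed.

Now let $\Theta$ be solid. The set $A$ is nonempty, and $A\ne Z$ by (2), so it has a boundary point $w$. As $w\in A$, there are $\bar x\in X$ and $\bar z\in F(\bar x)$ with $\bar z\le_\Theta w$. If some $z\in F(X)$ belonged to $\bar z-\operatorname{int}\Theta$, then $w$ would lie in the open subset $z+\operatorname{int}\Theta$ of $A$. This is impossible for a boundary point. Hence $(\bar x,\bar z)$ is a weak minimizer. ■

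**Remark 5.2 (Comparisons with other existence results).** The closest arguments we know concern mappings $f\colon\mathbb R^n\to\mathbb R^m$ with the componentwise order. Kim, Pham, and Tuyen [11, Theorem 3.1] minimize the distance to an unattained Pareto value of a polynomial mapping. Kim, Mordukhovich, Pham, and Tuyen [10, Theorems 3.1 and 4.1] apply Ekeland's principle to such a distance for locally Lipschitz $f$, and they obtain closedness of bounded sections of the image under a Palais-Smale condition. Their existence proof uses compactness in $\mathbb R^m$ to find the candidate value, and a multiplier rule to handle the sublevel constraints. Working with $E$ and the boundary of $A$ avoids both steps.

For smooth mappings, Palais-Smale conditions and asymptotic critical values were studied by Rabier [13]. Ha [8] obtained Henig proper and super minimizers of set-valued mappings under Palais-Smale conditions by scalarizing with the signed distance function.

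**Remark 5.3 (On the Asplund assumption).** Every proof of Theorem 5.1 must use the Asplund property of $X$, as ours does through Theorem 2.3. A non-Asplund Banach space has an equivalent norm $|\cdot|$ that is nowhere Fréchet differentiable; see [4, Section I.5]. The function $f(x)=\exp(-|x|)$ then has no regular subgradients, since one at $x$ would make the convex function $|\cdot|$ Fréchet differentiable there. With $Z=\mathbb R$ and $\Theta=\mathbb R_+$, this function satisfies all the other assumptions and has no minimizer.

**Remark 5.4 (Relative minimizers).** The intrinsic relative minimizers of [2] are covered as well. They are defined by replacing $\operatorname{int}\Theta$ with the set $\operatorname{iri}\Theta$, assumed nonempty, of those $\theta\in\Theta$ for which $\mathbb R_+(\Theta-\theta)$ is a linear subspace.

Let $F$ be as in Theorem 5.1, and fix $z_0\in F(X)$ and $\mathbf e\in\Theta\setminus(-\Theta)$. By (2) and the closedness of $A$, the ray $z_0-\mathbb R_+\mathbf e$ has a last point $w$ in $A$. Take $\bar z\in F(\bar x)$ with $\bar z\le_\Theta w$. For $\theta\in\operatorname{iri}\Theta$, the subspace $\mathbb R_+(\Theta-\theta)$ contains $\mathbf e$ and hence $-\mathbf e$, so $\theta-t\mathbf e\in\Theta$ for some $t>0$. Then $\bar z-\theta\in F(X)$ would give $w-t\mathbf e\in A$, contrary to the choice of $w$. Thus $(\bar x,\bar z)$ is an intrinsic relative minimizer.

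When the cone is pointed, the proof of Theorem 5.1 also yields minimizers in the sense of Definition 3.1(i) for single-valued mappings and, more generally, for those with weakly compact values.

**Corollary 5.5 (Existence of Pareto minimizers).** *Let $F$ be epiclosed and quasibounded from below, and let it satisfy the subdifferential Palais-Smale condition. If $\Theta\cap(-\Theta)=\{0\}$ and the values of $F$ are weakly compact, then $F$ has a minimizer.*

*Proof.* Let $K$ be the set of limits of convergent Palais-Smale sequences. Given $\{u_k\}\subset K$, a diagonal choice gives a Palais-Smale sequence with $\|x_k-u_k\|<1/k$. Hence $\{u_k\}$ has a subsequence converging in $K$, and $K$ is compact.

For $z\in F(X)$ put $K_z:=\{x\in K\mid(x,z)\in E\}$. By (2) there is a boundary point $w\le_\Theta z$ of $A$, and the proof of Theorem 5.1 gives $x\in K$ with $(x,w)\in E$. Thus $K_z$ is nonempty and compact.

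Let $C\subset F(X)$ be a nonempty chain. The sets $K_z$, $z\in C$, are nested and so have a common point $\bar x$. The sets $F(\bar x)\cap(z-\Theta)$, $z\in C$, are then nonempty, nested, and weakly compact. Any common point of them is a lower bound for $C$ in $F(X)$. By Zorn's lemma, $F(X)$ has a minimal element. ■

## 6. Fermat rules for exact and approximate minimizers

The Fermat rules of [3, Section 4] follow from Lemma 4.1 once an omitted value is named. Fix $\mathbf e\in\Theta\setminus(-\Theta)$ with $\|\mathbf e\|=1$.

For the exact rule we recall three notions.

- The *basic subdifferential* $\partial F(\bar x,\bar z)$ is defined like $\widehat\partial F(\bar x,\bar z)$, using weak\* limits of sequences of regular normals to $E$ at points tending to $(\bar x,\bar z)$.
- The cone $\Theta$ is *SNC* at the origin if every weak\* null sequence of regular normals to $\Theta$, at points tending to the origin, is norm null.
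- Put $\mathcal E_F(x):=F(x)+\Theta$. The inverse $\mathcal E_F^{-1}$ is *PSNC* at $(\bar z,\bar x)$ if, for regular normals $(x_k^*,-z_k^*)$ to $E$ at points tending to $(\bar x,\bar z)$, the conditions $\|x_k^*\|\to0$ and $z_k^*\xrightarrow{w^*}0$ imply $\|z_k^*\|\to0$.

**Theorem 6.1 (Fermat rules).** *Let $(\bar x,\bar z)$ be a local minimizer of $F$, and let $E$ be locally closed around it.*

(i) *For every $\varepsilon>0$ there are $(x,z)\in E$ within distance $\varepsilon$ of $(\bar x,\bar z)$ and $x^*\in\widehat\partial F(x,z)$ with $\|x^*\|\le\varepsilon$. Moreover, $x^*\in\widehat\partial F(x,v)$ for some $v\in F(x)$.*

(ii) *If $\Theta$ is SNC at the origin or $\mathcal E_F^{-1}$ is PSNC at $(\bar z,\bar x)$, then $0\in\partial F(\bar x,\bar z)$.*

*Proof.* Let $S$ be the intersection of $E$ with a small closed ball about $(\bar x,\bar z)$. For $t>0$, this closed set omits $w:=\bar z-t\mathbf e$. Indeed, if $(x,w)\in S$, then $v\le_\Theta w\le_\Theta\bar z$ for some $v\in F(x)$, and local minimality forces $v=\bar z$ and hence $-\mathbf e\in\Theta$.

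Lemma 4.1, with $2t$ in place of $\varepsilon$ and $\lambda=\sqrt t$, gives a regular normal $(x^*,-z^*)$ to $S$ with $\|x^*\|<2\sqrt t$ and $\|z^*\|=1$, at a point within $\sqrt t+3t$ of $(\bar x,\bar z)$. For small $t$, the sets $S$ and $E$ coincide near that point. Together with (1), this proves (i).

For (ii), take such normals $(x_k^*,-z_k^*)$ along a sequence $t_k\to0$. Since $E+(\{0\}\times\Theta)=E$, we have $-z_k^*\in\widehat N(0;\Theta)$. The dual ball of an Asplund space is weak\* sequentially compact, so we may assume that $z_k^*\xrightarrow{w^*}z^*$. Either hypothesis excludes $z^*=0$. Dividing by $\|z^*\|$ gives $0\in\partial F(\bar x,\bar z)$. ■

**Remark 6.2 (On the PSNC assumption).** Theorem 6.1 differs from [3, Theorem 4.1] in one respect. The latter is printed with $F^{-1}$ in place of $\mathcal E_F^{-1}$, although [3, Theorem 6.1] uses the epigraphical form. Without further assumptions, the version with $F^{-1}$ is false.

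To see this, take $X=\mathbb R$, $Z=\mathbb R\times\ell^2$, $h=(2^{-n})$, and $\Theta=\mathbb R\times\mathbb R_+h$. Let $Q=\{q\in\ell^2\mid |q_n|\le4^{-n}\text{ for all }n\}$, and let $Q_0$ be the subset where all these inequalities are strict. Put

$$F(x):=(\{0\}\times Q_0)\cup\big(\{1\}\times(Q\setminus\{0\})\big)\quad\text{for all }x.$$

The origin is a minimizer because $Q\cap\mathbb Rh=\{0\}$. Near the origin, all regular normals to the graph lie in $\{0\}\times\mathbb R\times\{0\}$, so $F^{-1}$ is PSNC. But $E=\mathbb R^2\times(Q+\mathbb R_+h)$ is closed and convex and has no nonzero normal at the origin. Hence $\partial F(0,0)=\emptyset$.

The last result is [3, Theorem 4.3], again without limiting monotonicity.

**Theorem 6.3 (Fuzzy suboptimality rule).** *Let $F$ be epiclosed and quasibounded from below. Let $(\bar x,\bar z)$ with $\bar z\in F(\bar x)$ be a strict approximate $\varepsilon\mathbf e$-minimizer, i.e., for some $\tilde\varepsilon\in(0,\varepsilon)$,*

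$$z+\tilde\varepsilon\mathbf e\not\le_\Theta\bar z\quad\text{whenever } z\in F(x)\text{ and } x\ne\bar x.\tag{3}$$

*Then for every $\lambda>0$ there are $x\in X$, $v\in F(x)$, and $x^*\in\widehat\partial F(x,v)$ with $\|x-\bar x\|<\lambda$ and $\|x^*\|<\varepsilon/\lambda$.*

*Proof.* By (2) there is a largest integer $n\ge0$ such that $z_0:=\bar z-n\tilde\varepsilon\mathbf e$ satisfies $(\bar x,z_0)\in E$. Put $w:=z_0-\tilde\varepsilon\mathbf e$. Then $(\bar x,w)\notin E$ by the choice of $n$, and $(x,w)\notin E$ for $x\ne\bar x$ by (3). Since $\|z_0-w\|=\tilde\varepsilon<\varepsilon$, it remains to apply Lemma 4.1 to $E$ at $(\bar x,z_0)$ and use (1). ■

## References

1. T. Q. Bao and B. S. Mordukhovich, Variational principles for set-valued mappings with applications to multiobjective optimization, *Control Cybern.* **36** (2007), 531–562.
2. T. Q. Bao and B. S. Mordukhovich, Relative Pareto minimizers for multiobjective problems: existence and optimality conditions, *Math. Program.* **122** (2010), 301–347.
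3. T. Q. Bao and B. S. Mordukhovich, To dual-space theory of set-valued optimization, *Vietnam J. Math.* **40** (2012), 131–163.
4. R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.
5. M. Durea and R. Strugariu, On some Fermat rules for set-valued optimization problems, *Optimization* **60** (2011), 575–591. (This paper derives Fermat rules from the incompatibility of openness and minimality, the idea behind our proof of Theorem 6.1.)
6. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* **47** (1974), 324–353.
7. M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolin. Math. Phys.* **30** (1989), 51–56.
8. T. X. D. Ha, The Ekeland variational principle for Henig proper minimizers and super minimizers, *J. Math. Anal. Appl.* **364** (2010), 156–170.
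9. A. D. Ioffe, Metric regularity and subdifferential calculus, *Russian Math. Surveys* **55** (2000), 501–558.
10. D. S. Kim, B. S. Mordukhovich, T.-S. Pham and N. V. Tuyen, Existence of efficient and properly efficient solutions to problems of constrained vector optimization, *Math. Program.* **190** (2021), 259–283. Theorem numbers refer to arXiv:1805.00298.
11. D. S. Kim, T.-S. Pham and N. V. Tuyen, On the existence of Pareto solutions for polynomial vector optimization problems, *Math. Program.* **177** (2019), 321–341. Theorem numbers refer to arXiv:1611.07108.
12. B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.
13. P. J. Rabier, Ehresmann fibrations and Palais-Smale conditions for morphisms of Finsler manifolds, *Ann. of Math.* **146** (1997), 647–691.
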